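# How little dither does a cautious adaptive controller need? Exact tuning rates for all-pole plants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study cautious adaptive LQG control of a Gaussian ARX plant with a single input coefficient. The posterior average cost is minimized exactly, and a dither of amplitude $t^{-\alpha}$ is added to the input. For almost every plant, we determine the best polynomial rate at which the posterior covariance and the tuning error vanish.

For first-order plants the exponent is $\max\{1-2\alpha,\frac23(1-\alpha),0\}$. The controller self-tunes with probability 1 if $\alpha\le1$ and with probability 0 if $\alpha>1$. In particular, a dither of finite total energy can suffice. For order $n\ge2$, with the controller redesigned every $2n$ samples, the exponent is $\max\{1-2\alpha,\frac23(1-\alpha),\frac13\}$, provided that $\alpha<1$ or the plant is open-loop unstable.

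*Keywords:* Adaptive control; Cautious control; Dither; Incomplete learning; Lower bounds

## 1. Introduction

### 1.1. The control problem

Let the plant be
$$y_{t+1}=a^{\rm T}x_t+bu_t+w_{t+1},\qquad x_t=[y_t,\dots,y_{t-n+1}]^{\rm T},\tag{1}$$
where $x_0$ is given, the $w_t$ are independent standard Gaussian variables, and $\vartheta=(a,b)\in\mathbb R^{n+1}$. Any other known noise variance reduces to this case by scaling.

For a stabilizing feedback $u_t=\gamma^{\rm T}x_t$, let $J'(\vartheta,\gamma)$ be the steady-state mean of $y_t^2+ru_t^2$, with $r>0$. Following Campi and Prandini [3], fix $\beta>0$ and put $J=\beta J'/(1+\beta J')$, with $J=1$ if the loop is not stable. For $b\ne0$, the optimal gain is denoted by $\gamma^\circ$.

### 1.2. Cautious control and dither

When $\vartheta$ is unknown, a Gaussian prior yields a Gaussian posterior $\mathscr P_t$, with mean $\hat\vartheta_t=(\hat a_t,\hat b_t)$ and covariance $V_t$. The cautious controller minimizes
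$$\bar J_t(\gamma)=E_{\mathscr P_t}[J(\cdot,\gamma)].\tag{2}$$
In [3], a sampled version of this controller is shown to self-tune under a continuity condition and the hypothesis
$$\|V_t\|=O(t^{-\mu})\quad\text{for some }\mu>0.\tag{3}$$
A vanishing dither is proposed there to enforce (3), and the simulation uses an amplitude of order $t^{-1/15}$. We ask how far the dither can be reduced, and what the best $\mu$ then is.

A dither of amplitude $t^{-\alpha}$ supplies an energy of order $\sum_{s\le t}s^{-2\alpha}$. This suggests $\mu=1-2\alpha$ and a threshold at $\alpha=1/2$. For the exact minimizer of (2) and almost every plant (1), the true exponents are as follows.

| Dither exponent | $n=1$ | $n\ge2$, redesign every $2n$ samples |
|---|---|---|
| $0<\alpha\le1/4$ | $1-2\alpha$ | $1-2\alpha$ |
| $1/4\le\alpha\le1/2$ | $\frac23(1-\alpha)$ | $\frac23(1-\alpha)$ |
| $1/2\le\alpha<1$ | $\frac23(1-\alpha)$ | $1/3$ |
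| $\alpha=1$ | $0$, with self-tuning | $1/3$ for unstable plants |
| $\alpha>1$, or no dither | $0$, without self-tuning | $1/3$ for unstable plants |

The energy count fails because the adaptive loop amplifies the dither. A departure of the input from its past pattern moves the estimate of $b$. This moves the gain, which produces a new departure.

### 1.3. Earlier work

Certainty equivalent LQ control can settle on a suboptimal gain [12,14]. Similar incomplete learning occurs in static problems [8,11]. The usual remedy is a vanishing dither of infinite energy [4,6,15].

The closest sharp result known to us is due to Wang and Janson [18]. For certainty equivalent state feedback with a known stabilizing gain, they obtain exact asymptotics of the information matrix when $0<\alpha\le1/4$, with an extra logarithmic factor at the endpoint. Their exponent is the one in the first row of the table. The minimax regret bound of [15] applies to all policies, but it does not give the rate produced by a specified dither. Exploration can be dispensed with when the optimal gain is identifiable under optimal feedback [13,17], a condition that fails for almost every plant (1). To our knowledge, the exponent $\frac23(1-\alpha)$, its optimality and the threshold $\alpha=1$ are new.

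We use the Bayesian embedding of [10,16], and our convergence step is in the spirit of [10]. The amplification is a stochastic relative of bursting [1]. We also borrow a discrete form of the Itô–Tanaka argument, fractional moments of random recursions [9], and averaging by a Poisson equation [2].

Section 2 states the results, and Section 3 analyses the posterior. The rates are shown to be attained in Section 4 and to be unimprovable in Section 5. Section 6 settles the self-tuning threshold. Facts on the LQG cost are collected in Appendix A.

## 2. Tuning notions and main results

**Algorithm 1.** Choose a Gaussian prior $\mathscr P_0$ with $V_0>0$, and numbers $\varepsilon_0>0$ and $0<\alpha\le\infty$. Let $N=1$ if $n=1$ and $N=2n$ otherwise. At time $t$:

1. compute $\mathscr P_t$;
2. if $N$ divides $t$ (a *redesign time*), let $\gamma_t$ be a measurably selected minimizer of (2) over $\mathbb R^n$; otherwise let $\gamma_t=\gamma_{t-1}$;
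3. apply $u_t=\gamma_t^{\rm T}x_t+d_t$, where $d_t$ is drawn independently and uniformly from $[-\varepsilon_t,\varepsilon_t]$, with $\varepsilon_t=\varepsilon_0(t+1)^{-\alpha}$.

The value $\alpha=\infty$ means $d_t\equiv0$. No stabilizing gain and no bound on $\vartheta$ are assumed known.

**Definition 1.** The controller *self-tunes* on a sample path if $J(\vartheta,\gamma_t)\to J(\vartheta,\gamma^\circ)$.

**Definition 2.** The *learning exponent* of a sample path is
$$\lambda=\liminf_{t\to\infty}\frac{\log(1/\|V_t\|)}{\log t}.$$

Thus the bound in (3) holds for $\mu<\lambda$ and fails for $\mu>\lambda$. Set
$$\mu(\alpha)=\max\{1-2\alpha,\ \tfrac23(1-\alpha),\ 0\}.$$
All three theorems below concern Algorithm 1, and hold with probability 1 for Lebesgue-almost every $\vartheta$.

**Theorem 1.** *Let $n=1$. Then $\lambda=\mu(\alpha)$. If $\alpha\le1$, the controller self-tunes. If $\alpha>1$, it does not, and $t^{-1}\sum_{s<t}(y_s^2+ru_s^2)$ converges to a finite limit strictly larger than $J'(\vartheta,\gamma^\circ)$.*

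**Theorem 2.** *Let $n\ge2$. Then $\lambda\le\max\{\mu(\alpha),1/3\}$. If $\alpha<1$ or the plant is open-loop unstable, equality holds and the controller self-tunes.*

**Theorem 3.** *For all $n$ and $\alpha$,*
$$\limsup_{t\to\infty}\frac{\log\,[J(\vartheta,\gamma_t)-J(\vartheta,\gamma^\circ)]}{\log t}=-\lambda .$$

## 3. The evolution of $\mathscr P_t$

### 3.1. Notation and recursions

From now on $\vartheta$ is random with law $\mathscr P_0$, independently of noise and dither. By Fubini's theorem, it suffices to prove the theorems almost surely in this setting. We omit the words "almost surely".

Constants $C$, the constants in $O(\cdot)$, and the meaning of "large" may depend on the sample path. We write $X_t\preceq Y_t$, or $X_t=\tilde O(Y_t)$, if $|X_t|=O(t^\eta Y_t)$ for every $\eta>0$. For sums over an interval $\mathcal T\subset[T,2T)$, the notation refers to $T\to\infty$ and is uniform in $\mathcal T$. Also, $\Delta X_t=X_{t+1}-X_t$.

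Let $\mathscr F_t=\sigma(y_1,\dots,y_t,d_0,\dots,d_{t-1})$, $\mathscr G_t=\mathscr F_t\vee\sigma(d_t)$ and $\varphi_t=(x_t,u_t)$. The Kalman filter [5] gives $V_{t+1}^{-1}=V_t^{-1}+\varphi_t\varphi_t^{\rm T}$ and
$$\Delta\hat\vartheta_t=K_te_{t+1},\quad \Delta V_t=-K_tK_t^{\rm T},\quad K_t=V_t\varphi_t/\sigma_t,\quad\sigma_t^2=1+\varphi_t^{\rm T}V_t\varphi_t,\tag{4}$$
where $e_{t+1}$ is standard Gaussian and independent of $\mathscr G_t$. Define $S_t$, $h_t$ and $I_t=1/v_t$ by
$$V_t^{-1}=\begin{bmatrix}S_t&S_th_t\\h_t^{\rm T}S_t&h_t^{\rm T}S_th_t+I_t\end{bmatrix},\quad\text{so that}\quad V_t=\begin{bmatrix}S_t^{-1}&0\\0&0\end{bmatrix}+v_t\ell_t\ell_t^{\rm T},\quad \ell_t=\begin{bmatrix}-h_t\\1\end{bmatrix}.\tag{5}$$
Here $v_t$ is the posterior variance of $b$, and $h_t$ is the gain that best fits the past inputs. Put
$$z_t=\gamma_t-h_t,\qquad\rho_t=u_t-h_t^{\rm T}x_t=z_t^{\rm T}x_t+d_t,\qquad\hat c_t=\hat a_t+\hat b_th_t.$$
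The least squares recursions become
$$\Delta S_t=x_tx_t^{\rm T},\qquad\Delta h_t=S_{t+1}^{-1}x_t\rho_t,\qquad\Delta I_t=\frac{\rho_t^2}{1+x_t^{\rm T}S_t^{-1}x_t},\tag{6}$$
$$\Delta\hat b_t=\frac{v_t\rho_t}{\sigma_t}e_{t+1},\qquad\Delta\hat c_t=\frac{S_t^{-1}x_t}{\sigma_t}e_{t+1}+\hat b_{t+1}\Delta h_t.\tag{7}$$
Moreover, under $\mathscr P_t$,
$${\rm Cov}(a+b\gamma_t)=S_t^{-1}+v_tz_tz_t^{\rm T},\qquad{\rm Cov}(a+b\gamma_t,\,b)=v_tz_t.\tag{8}$$

**Lemma 1.** (a) *Let $H_t$ be $\mathscr G_t$-measurable, possibly depending on $T$, and let $e'_t$ be either $e_t$ or $|e_t|-E|e_t|$. On the event $H_t\preceq1$,*
$$\sum_{\mathcal T}H_te'_{t+1}\preceq\Big(\sum_{\mathcal T}H_t^2\Big)^{1/2}+\frac1T.$$
(b) *Suppose that the events of an adapted sequence have conditional probabilities bounded below by a positive number. For large $T$, one of them occurs in every run of $\log^2T$ consecutive indices below $2T$.*

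**Proof.** The variable $e'_t$ is sub-Gaussian with constant 1. Hence the probability that $\sum H_t^2\le R^2$ and $|\sum H_te'_{t+1}|>R\log T$ is at most $2\exp(-\frac12\log^2T)$. Take a union over the intervals and the dyadic $R\in[1/T,T]$, and apply the Borel–Cantelli lemma. Part (b) follows from the same kind of union bound. □

### 3.2. Convergence of the loop

For $c\in\mathbb R^n$, let $A_c$ be the companion matrix with first row $c^{\rm T}$. Call $c$ *stable* if $A_c$ has spectral radius below 1. With $\iota=[1,0,\dots,0]^{\rm T}$ and $c$ stable, define $\Sigma(c)>0$, $P(\gamma,c)$ and $p(\gamma,c)$ by
$$\Sigma=A_c\Sigma A_c^{\rm T}+\iota\iota^{\rm T},\qquad P=A_c^{\rm T}PA_c+\iota\iota^{\rm T}+r\gamma\gamma^{\rm T},\qquad p=A_c^{\rm T}P\iota.$$
Write $J(\vartheta,\gamma)=j(\gamma,a+b\gamma)$ and $G(\vartheta,\gamma)=r\gamma+b\,p(\gamma,a+b\gamma)$. Appendix A proves the following facts.

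- **(F1)** The function $j$ is Lipschitz, is smooth where $c$ is stable, and tends to 1 as $|\gamma|\to\infty$, uniformly in $c$.
- **(F2)** We have $\nabla_\gamma J'=2\Sigma G$. If $b\neq0$, then $\gamma^\circ$ is the unique minimizer, with positive definite Hessian. In particular, $\partial G/\partial\gamma$ is nonsingular there.
- **(F3)** The last component of $p$ is $c_nP_{11}$, and $\partial p/\partial c$ is nonsingular.
- **(F4)** Let $n=1$ and $ab\ne0$. For $(\hat\vartheta,V)$ near $(\vartheta,0)$, the minimizer of (2) is unique and is a $C^2$ function $\Gamma(\hat\vartheta,V)$. Its partial derivatives satisfy $\Gamma_b-\gamma^\circ\Gamma_a\ne0$ at $(\vartheta,0)$.

By (F1), the minimum in Algorithm 1 is attained.

**Proposition 1.** *The gains $\gamma_t$ are bounded, and the following hold.*

(i) *For a suitable $C$, call a redesign time $t$ good if $\sum_{i=t}^{t+N-1}x_ix_i^{\rm T}\ge C^{-1}{\rm Id}$. Good times have positive lower density. For large $T$, every subinterval of $[T,2T)$ of length $\log^3T$ contains a whole period $[t,t+N)$ with $t$ good.*

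(ii) *The sequence $h_t$ converges to a cluster point $h$ of $\gamma_t$. The vector $c=a+bh$ is stable, and $\hat c_t\to c$.*

(iii) *We have $x_t=O(\sqrt{\log t})$ and $S_t/t\to\Sigma(c)$. The sample LQG cost tends to $J'(\vartheta,h)$.*

(iv) *If $v_\infty:=\lim v_t=0$, then $V_t\to0$, $\hat\vartheta_t\to\vartheta$ and $\gamma_t\to\gamma^\circ$.*

**Proof.** By martingale convergence, $\mathscr P_t$ tends to the conditional law $\mathscr P_\infty$ of $\vartheta$ given all observations. This law is Gaussian, with covariance $V_\infty\le V_t$. Its support contains the true parameter, which is stabilizable because $b\ne0$. Hence its average cost $\bar J_\infty$ has minimum below 1. By (F1), $\bar J_t\to\bar J_\infty$ locally uniformly, the gains are bounded, and their cluster points minimize $\bar J_\infty$.

Let $n\ge2$ and let $t$ be a redesign time. For $t+n\le s<t+2n$,
$$x_s-\sum_{i=1}^n(a+b\gamma_t)_i\,x_{s-i}=[w_s,\dots,w_{s-n+1}]^{\rm T}+o(1).$$
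With a fixed positive probability, independently between periods, these $n$ noise vectors form a matrix with smallest singular value at least 1. For large $t$, this makes $t$ good. If $n=1$, the relation $y_{t+1}-(a+b\gamma_t)y_t=w_{t+1}+o(1)$ shows that $|w_{t+1}|\ge1$ makes $t$ or $t+1$ good. The law of large numbers and Lemma 1(b) give (i). In particular, $S_t^{-1}\to0$.

Suppose $v_\infty=0$. If $V_\infty\ne0$, there is a nonzero $\ell=(\xi,0)$ with $\ell\ell^{\rm T}\le V_\infty\le V_t$. Then $\xi^{\rm T}S_t\xi\le1$ for all $t$, which is impossible. So $V_\infty=0$, and (iv) follows. In this case put $h=\gamma^\circ$.

Suppose $v_\infty>0$. By (5), $h_t$ has a limit $h$, and $V_\infty=v_\infty\ell\ell^{\rm T}$ with $\ell=(-h,1)$. Thus $\ell^{\rm T}V_t^{-1}\ell\le1/v_\infty$, so $\sum(u_t-h^{\rm T}x_t)^2<\infty$. Along good times this forces $\gamma_t\to h$, so $h$ minimizes $\bar J_\infty$. The map $(a',b')\mapsto a'+b'h$ is constant on the support of $\mathscr P_\infty$, with value $c$. Hence $j(h,c)=\bar J_\infty(h)<1$, and $c$ is stable.

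In both cases $u_t=h^{\rm T}x_t+o(1+|x_t|)$, and therefore
$$x_{t+1}=A_cx_t+\iota w_{t+1}+o(1+|x_t|).$$
Using a norm in which $A_c$ contracts, we get $x_t=O(\sqrt{\log t})$ and $\sum_{s<t}|x_s|^2=O(t)$. The sample mean square distance to the unperturbed recursion then tends to zero. The sample covariance of that recursion tends to $\Sigma(c)$, simultaneously for all stable $c$, because the sample autocovariances of $w$ converge. Hence $S_t/t\to\Sigma(c)$ and $S_th_t/t\to\Sigma(c)h$. The remaining claims follow. □

We shall use the following consequences freely:
$$\rho_t\preceq1,\quad\sigma_t\preceq1,\quad\sum_{s<t}\rho_s^2=O(I_t),\quad I_t=O(t),\quad v_t\le\|V_t\|\le Cv_t.$$
In particular, $\lambda=\liminf\log I_t/\log t\le1$.

### 3.3. The optimality condition

**Proposition 2.** *At redesign times, $G_t:=G(\hat\vartheta_t,h_t)=O(|z_t|+1/t)$. Moreover,*
$$rh+\hat b_\infty p(h,c)=0,\qquad p(h,c)\ne0.\tag{9}$$
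*If $v_\infty>0$, then $h\ne\gamma^\circ$. Hence the controller self-tunes if and only if $v_\infty=0$.*

**Proof.** Let $(a',b')$ have law $\mathscr P_t$, and put $c'=a'+b'\gamma_t$. Since $j$ is Lipschitz and $c'$ has a density, we may differentiate (2) under the integral:
$$E_{\mathscr P_t}[j_\gamma(\gamma_t,c')+b'j_c(\gamma_t,c')]=0.$$
If $|z_t|$ is below a small constant, the mean $\bar c=\hat c_t+\hat b_tz_t$ of $c'$ lies in a compact set of stable vectors. Since $\nabla j$ is bounded, its first-order expansion at $\bar c$ has remainder $O(|c'-\bar c|^2)$ for almost all $c'$. Taking expectations and using (8) and (F2), we obtain
$$G(\hat\vartheta_t,\gamma_t)=O(v_t|z_t|+1/t).\tag{10}$$
This gives the bound on $G_t$ for small $z_t$. Otherwise that bound is trivial, because $G_t$ converges.

Since $z_t\to0$ along a subsequence of redesign times, the equality in (9) follows. If $p(h,c)=0$, then $h=0$ and $c=a$, so $a_n=0$ by (F3). This has probability zero.

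Finally, if $v_\infty>0$, then $b\ne\hat b_\infty$. So $G(\vartheta,h)=(b-\hat b_\infty)p(h,c)\neq0$. □

## 4. Amplification of the dither

Define two functions of $(h,c)$, both smooth near the limit point:
$$b^*=-\frac{r\,h^{\rm T}p}{|p|^2},\qquad\Psi=rh+b^*p.$$
Put $g_t=\hat b_t-b^*(h_t,\hat c_t)$ and $\Psi_t=\Psi(h_t,\hat c_t)$. Here and below, such quantities are set to zero where they are undefined, which keeps them adapted. The decomposition $G_t=g_t\,p(h_t,\hat c_t)+\Psi_t$ is orthogonal. Therefore, at redesign times,
$$|g_t|+|\Psi_t|=O(|z_t|+1/t).\tag{11}$$
By (6) and (7), any $F$ that is smooth near the limit point satisfies
$$\Delta F(h_t,\hat c_t)=\frac{\partial F}{\partial c}(h_t,\hat c_t)\frac{S_t^{-1}x_t}{\sigma_t}e_{t+1}+\tilde O\Big(\frac{|\rho_t|}t+\frac1{t^2}\Big).\tag{12}$$

Write $L(\mathcal T)=\sum_{\mathcal T}|\rho_t|$ and $L_T=L([T,2T))$. We claim that
$$\sum_{\mathcal T}(\varepsilon_t+|g_t|+|\Psi_t|)\preceq1+L(\mathcal T),\qquad T^{1-2\alpha}\preceq I_{2T}.\tag{13}$$
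Given $\mathscr F_t$, we have $|\rho_t|\ge\varepsilon_t/2$ with probability at least $1/4$. Lemma 1(b) then yields the bounds on $\sum\varepsilon_t$ and on $I_{2T}$.

At a good time, $z_t\preceq\sum_{i=t}^{t+N-1}(|\rho_i|+\varepsilon_i)+1/T$. Also, $\Delta g_t$ and $\Delta\Psi_t$ are $\tilde O(|\rho_t|+1/T)$. By (11) and Proposition 1(i), the maximum of $|g_t|+|\Psi_t|$ on a window of length $\log^3T$ is therefore $\tilde O(\sum(|\rho_i|+\varepsilon_i)+1/T)$, where the sum is over the window. Adding over the windows proves (13), since an incomplete window contributes $\tilde O(1)$.

The next lemma says that a martingale cannot keep moving close to zero without accumulating quadratic variation.

**Lemma 2.** *Let $X_t$ be real and adapted, with $\Delta X_t=H_te_{t+1}+R_t$ and $H_t$ $\mathscr G_t$-measurable. Put $\Lambda=(\sum_{\mathcal T}H_t^2)^{1/2}+\sum_{\mathcal T}|R_t|+1/T$. On the event that $X_t$ is bounded and $H_t\preceq1$,*
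$$\sum_{\mathcal T}|H_t|\preceq\Lambda^{1/2}\Big(1+\sum_{\mathcal T}|X_t|\Big)^{1/2}+\Lambda.$$

**Proof.** Let $f(0)=f'(0)=0$ and $f''(x)=1/(|x|+1/T)$. Then $f'=O(\log T)$ on bounded sets, and
$$\frac{(\Delta X_t)^2}{2(|X_t|+|X_{t+1}|+1/T)}\le f(X_{t+1})-f(X_t)-f'(X_t)\Delta X_t.$$
By Lemma 1(a), both $\sum\Delta X_t$ and $\sum f'(X_t)\Delta X_t$ are $\tilde O(\Lambda)$. Hence so is the sum of the right-hand sides. The Cauchy–Schwarz inequality gives
$$\Big(\sum|\Delta X_t|\Big)^2\preceq\Lambda\Big(1+\sum|X_t|\Big).$$
Finally, Lemma 1(a) with $e'=|e|-E|e|$ gives $\sum|H_t|\preceq\sum|\Delta X_t|+\Lambda$. □

**Proposition 3.** *We have $L_T\preceq I_{2T}^{3/2}$. Consequently, $\lambda\ge\mu(\alpha)$.*

**Proof.** Always $L_T\le C\sqrt{TI_{2T}}$, which suffices if $I_{2T}\ge\sqrt T$. Otherwise, split $[T,2T)$ into $O(\log T)$ intervals $\mathcal T$, on each of which $v/2\le v_t\le v$ for some $v\in[v_{2T},v_0]$. Note that $v\ge T^{-1/2}$.

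Apply Lemma 2 to $X=g$. By (7) and (12), $H_t=v_t\rho_t/\sigma_t+\tilde O(1/T)$. By (4), $\sum_{\mathcal T}(v_t\rho_t/\sigma_t)^2\le v$. Since $L_T/T\le CT^{-1/4}\le C\sqrt v$, we obtain $\Lambda\preceq\sqrt v$. Together with (13), this gives
$$vL(\mathcal T)\preceq1+v^{1/4}(1+L(\mathcal T))^{1/2}.$$
Hence $L(\mathcal T)\preceq v^{-3/2}\le I_{2T}^{3/2}$, which proves the first claim. By (13), $T^{1-\alpha}\preceq1+L_T$ and $T^{1-2\alpha}\preceq I_{2T}$. The second claim follows. □

For $n\ge2$, the estimation error supplies an excitation of its own.

**Proposition 4.** *If $n\ge2$ and $\hat b_\infty\ne0$, then $\lambda\ge1/3$.*

**Proof.** By (9), $b^*(h,c)=\hat b_\infty$. At the limit point, $\partial\Psi/\partial c$ is thus $\hat b_\infty\,\partial p/\partial c$ plus a matrix of rank at most one. By (F3), it is nonzero. Let $X_t$ be a component of $\Psi_t$ whose limiting gradient in $c$ is nonzero.

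By (12), $H_t=\xi_t^{\rm T}x_t/(t\sigma_t)$, where $\xi_t$ has a nonzero limit and $\Delta\xi_t\preceq1/t$. Proposition 1(i) then gives $1\preceq\sum_{[T,2T)}|H_t|$.

If $L_T\le\sqrt T$, then $\Lambda\preceq T^{-1/2}$, and Lemma 2 with (13) yields $1\preceq T^{-1/4}(1+L_T)^{1/2}$. So $\sqrt T\preceq1+L_T$ in every case. Now apply Proposition 3. □

## 5. A lower bound on the uncertainty

The following growth estimate is proved in Appendix B.

**Lemma 3.** *Let $0<\lambda\le1/2$ and $\kappa>0$, both possibly random. Let $m_t$ be adapted, with $\Delta m_t=H_te_{t+1}+R_t$ and $H_t$ $\mathscr G_t$-measurable. On the event that*
$$H_t\preceq t^{-\lambda}(|m_t|+t^\kappa),\qquad\sum_{s<t}|R_s|\preceq t^{\kappa+1-2\lambda},$$
*we have $m_t\preceq t^{\kappa+1-2\lambda}$.*

Let $\bar\alpha=\min\{\alpha,1\}$ if $n=1$, and $\bar\alpha=\min\{\alpha,1/2\}$ if $n\ge2$.

**Proposition 5.** *We have $\lambda\le\mu(\bar\alpha)$.*

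We show that a larger exponent would make $\hat b_t$ converge faster than its own posterior variance permits.

### 5.1. Reduction

We may assume $v_\infty=0$. The variable $(\hat b_t-b)/\sqrt{v_t}$ is standard Gaussian. By the Borel–Cantelli lemma, it is $\tilde O(1)$, and at the times $N2^i$ its modulus eventually exceeds $i^{-2}$. Since $v_t$ is monotone,
$$\hat b_t-b\preceq t^{-\nu}\ \text{at redesign times}\quad\Longrightarrow\quad\nu\le\lambda/2.\tag{14}$$

By (F2) and (9), the equation $rk+b'p(k,a+bk)=0$ defines a smooth curve $k(b')$ near $b'=b$, with $k(b)=\gamma^\circ$ and $k'(b)\ne0$. By (8) and the Gaussian tail bound,
$$(\hat a_t+\hat b_t\gamma_t)-(a+b\gamma_t)\preceq t^{-1/2}+\sqrt{v_t}|z_t|.$$
Inserting this in (10) gives, at redesign times,
$$E_t:=\gamma_t-k(\hat b_t)\preceq t^{-1/2}+\sqrt{v_t}\,|z_t|.\tag{15}$$
In particular,
$$\gamma_t-\gamma^\circ\preceq t^{-\lambda/2}.\tag{16}$$
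The number $I_t$ is the minimum of $\ell^{\rm T}V_t^{-1}\ell$ over vectors $\ell$ with last entry 1. Hence
$$I_t\le C+\sum_{s<t}(u_s-\gamma^{\circ\rm T}x_s)^2\preceq t^{1-\lambda}+t^{1-2\alpha}.$$
So $\lambda\le\max\{1/2,1-2\alpha\}$, which proves the proposition for $\alpha\le1/4$.

For $\alpha>1/4$, it remains to exclude $\frac23(1-\bar\alpha)<\lambda\le\frac12$. Assume these inequalities, and set
$$\kappa=\max\{1-\bar\alpha,\lambda\},\qquad\nu=2\lambda-\kappa.$$
Then $\lambda/2<\nu\le\min\{\bar\alpha,1/2\}$. We prove that $\hat b_t-b\preceq t^{-\nu}$, contradicting (14).

### 5.2. First-order plants

By (F4) and (4),
$$\Delta\gamma_t=\Gamma_\vartheta^{\rm T}K_te_{t+1}+O\big(|K_t|^2(1+e_{t+1}^2)\big),\tag{17}$$
with derivatives evaluated at $(\hat\vartheta_t,V_t)$. Put $m_t=S_tz_t$. By (6),
$$\Delta m_t=S_{t+1}\Delta\gamma_t-y_td_t.$$
The coefficient $H_t=S_{t+1}\Gamma_\vartheta^{\rm T}K_t$ satisfies
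$$H_t\preceq tv_t|\rho_t|+1\preceq t^{-\lambda}(|m_t|+t^\kappa).$$
By (4), $\sum_{s<t}s|K_s|^2\le\sum_{s<t}{\rm tr}\,V_s\preceq t^{1-\lambda}$. The moduli of the remainders therefore sum to $\tilde O(t^{1-\lambda}+t^{1-\bar\alpha})$, which is $\tilde O(t^{\kappa+1-2\lambda})$.

Lemma 3 gives $z_t\preceq t^{-\nu}$. Then $\Delta h_t\preceq t^{-1-\nu}$, so $h_t-\gamma^\circ$ and $\gamma_t-\gamma^\circ$ are $\tilde O(t^{-\nu})$. By (15), $\hat b_t-b\preceq t^{-\nu}$.

### 5.3. Higher-order plants

Extend $k$ smoothly to $\mathbb R$, keeping $a+bk$ stable. This affects only finitely many of the values $k(\hat b_s)$. Put
$$\bar b_t=\frac1t\sum_{s<t}\hat b_s,\qquad m_t=t(\hat b_t-\bar b_t),\qquad D_t=\sum_{s<t}(\hat b_s-\bar b_t)^2.$$

*Step 1: the gains follow the curve.* By (10) and the nonsingularity in (F2), $z_t=O(|G_t|+1/t)$ at redesign times. Consider an interval $\mathcal T\subset[T,2T)$ on which $v/2\le v_t\le v$. By (13), the sum of $\sqrt{v_t}|z_t|$ over its redesign times is $\tilde O(\sqrt v(1+L(\mathcal T)))$. This is $\tilde O(\sqrt T)$, because $\sum_{\mathcal T}\rho_t^2\preceq1/v$.

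Also, $\sum|K_s|^2<\infty$ implies $\sum_{s<t}|\Delta\hat b_s|\preceq\sqrt t$, which controls the changes of $E_s$ within periods. From (15) we conclude that
$$\sum_{s<t}\big(|E_s|+|\Delta\hat b_s|+\varepsilon_s\big)\preceq t^{1-\bar\alpha}.\tag{18}$$

*Step 2: averaging.* Let $W(b')$ be the stationary covariance of $(x,u)$ for the true plant under the feedback $u=k(b')^{\rm T}x$. We claim that
$$V_t^{-1}=\sum_{s<t}W(\hat b_s)+\tilde O(t^{1-\bar\alpha}).\tag{19}$$
Up to $\tilde O(|E_s|+\varepsilon_s)$, an entry of $\varphi_s\varphi_s^{\rm T}$ equals $x_s^{\rm T}Q_sx_s$, where the symmetric matrix $Q_s$ depends smoothly on $\hat b_s$. Let $A_s$ be the companion matrix of $a+bk(\hat b_s)$, and solve $Y_s=A_s^{\rm T}Y_sA_s+Q_s$. Then $(Y_s)_{11}$ is the corresponding entry of $W(\hat b_s)$. Up to an error of the same size,
$$x_s^{\rm T}Q_sx_s-(Y_s)_{11}=x_s^{\rm T}Y_sx_s-x_{s+1}^{\rm T}Y_sx_{s+1}+2w_{s+1}\iota^{\rm T}Y_sA_sx_s+(Y_s)_{11}(w_{s+1}^2-1).$$
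The first two terms on the right telescope up to $\tilde O(1+\sum|\Delta\hat b_s|)$. Given $\vartheta$, the last two are martingale differences with conditional variances $\tilde O(1)$. Their sum is $\tilde O(\sqrt t)$ by the martingale strong law [7]. Now (18) gives (19).

*Step 3: a bound on $z_t$.* Taylor's formula at $\bar b_t$ gives $\sum_{s<t}W(\hat b_s)=tW(\bar b_t)+O(D_t)$. Multiply (19) by the null vector $(-k(\bar b_t),1)$ of $W(\bar b_t)$ and use (5). This yields
$$h_t-k(\bar b_t)\preceq t^{-\bar\alpha}+D_t/t.$$
Equation (19) also gives
$$I_t=\ell_t^{\rm T}V_t^{-1}\ell_t\ge C^{-1}\sum_{s<t}|k(\hat b_s)-h_t|^2-\tilde O(t^{1-\bar\alpha}).$$
The last sum is at least $(2t)^{-1}\sum_{s,s'<t}|k(\hat b_s)-k(\hat b_{s'})|^2$. Since $k'(b)\ne0$, this is at least $C^{-1}D_t-C$. Hence $D_t\preceq I_t+t^{1-\bar\alpha}$.

Combine these bounds with (15). The term $\sqrt{v_t}|z_t|$ can be absorbed because $\lambda>0$. At redesign times we obtain
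$$tz_t\preceq|m_t|+t^{1-\bar\alpha}+I_t.\tag{20}$$

*Step 4: conclusion.* We have exactly $\Delta m_t=(t+1)\Delta\hat b_t=H_te_{t+1}$, with $H_t=(t+1)v_t\rho_t/\sigma_t$. Let $t'\le t$ be the latest redesign time. By (20) and $v_tI_t=1$,
$$H_t\preceq t^{-\lambda}(|m_{t'}|+t^\kappa).$$
Summing these increments within a period shows that $|m_{t'}|\le2|m_t|+t^\kappa$ for large $t$. So Lemma 3 applies and gives $\hat b_t-\bar b_t\preceq t^{-\nu}$. Since $\Delta\bar b_t=(\hat b_t-\bar b_t)/(t+1)$ and $\bar b_t\to b$, we get $\hat b_t-b\preceq t^{-\nu}$. This proves Proposition 5. □

## 6. Self-tuning properties

For $n=1$ and $\alpha\ge1$ we now know that $\lambda=0$. It remains to decide whether $v_t\to0$.

**Proposition 6.** *If $n=1$ and $\alpha=1$, then $v_\infty=0$.*

**Proof.** On $\{v_\infty>0\}$ we have $\sum\rho_t^2<\infty$. By (7) and (12), $\Delta g_t=H_te_{t+1}+R_t$, where $\sum H_t^2<\infty$, $\sum|R_t|<\infty$, and
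$$\sigma_tH_t=\Big(v_tz_t-\frac1{S_t}\frac{\partial b^*}{\partial c}\Big)y_t+v_td_t.$$
The variables
$$B_t=|g_t+H_te_{t+1}|-|g_t|-{\rm sgn}(g_t)H_te_{t+1}$$
are nonnegative. They are summable, because $g_t$ and $\sum{\rm sgn}(g_t)H_te_{t+1}$ both converge.

Let $t$ be large and good. Given $\mathscr F_t$, with probability at least $1/4$ the two terms of $\sigma_tH_t$ do not have opposite signs and $|d_t|\ge\varepsilon_t/2$. Since $z_ty_t\to0$, $\sigma_t$ is bounded for every admissible value of $d_t$. On the event just described, $|H_t|\ge C^{-1}(|z_t|+1/t)$. By (11), it follows that $|g_t|\le C|H_t|$.

If also $g_tH_te_{t+1}\le0$ and $|e_{t+1}|\ge2C+1$, then $B_t\ge|H_t|$. Therefore $E[\min\{B_t,1\}\mid\mathscr F_t]\ge1/(Ct)$ at all large good times. These times have positive lower density, so the conditional expectations have infinite sum. By the conditional Borel–Cantelli lemma for bounded nonnegative variables [7], $\sum B_t=\infty$, a contradiction. □

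**Proposition 7.** *If $n=1$ and $\alpha>1$, then $v_\infty>0$.*

**Proof.** We work on $\{v_\infty=0\}$ and derive a contradiction. Only an upper bound on $|d_t|$ is needed below, so we may take $\alpha\le3/2$. Choose $0<\eta<1/10$ and $0<q<1$ with $q(\alpha-5\eta)>1$.

*Step 1: a multiplicative recursion.* By (F4), $\psi_t=\Gamma_b-h_t\Gamma_a$ has a nonzero limit. Put
$$\tilde z_t=z_t+\frac{\Gamma_aI_t}{\psi_tS_t},\qquad\xi_t=\frac{\psi_tv_ty_t}{\sigma_t}.$$
By (5), $\Gamma_\vartheta^{\rm T}K_t=\xi_t\tilde z_t+\psi_tv_td_t/\sigma_t$. At the times when $I_t\le t^\eta$, we have $\tilde z_t\to0$ and
$$\rho_t=\tilde z_ty_t+\tilde O(t^{\eta-1}),\qquad|K_t|\le C|\xi_t\tilde z_t|+\tilde O(1/t).\tag{21}$$
By (6) and (21), the increments of $h_t$ and of $\Gamma_aI_t/(\psi_tS_t)$ at these times are $\tilde O(t^{\eta-1}|\tilde z_t|+t^{\eta-2})$. Moreover, $v_t^2\ge t^{-2\eta}$. Hence, for each fixed $\delta>0$, (17) gives at all such large times
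$$|\tilde z_{t+1}|\le M_t|\tilde z_t|+(t+1)^{\eta-\alpha},\qquad M_t=|1+\xi_te_{t+1}|+\delta(\xi_t^2+v_t^2)(1+e_{t+1}^2).\tag{22}$$

*Step 2: fractional moments.* Put
$$\omega_t=\log E[M_t^q\mid\mathscr G_t],\qquad Z_s=\sup_{t\ge s}\prod_{i=s}^{t-1}M_i^q\exp(-\omega_i).$$
The products are nonnegative martingales of mean 1, so $\Pr\{Z_s>x\}\le1/x$. Taking moments of an order $q'<q$ with $q'(\alpha-5\eta)>1$ shows that
$$\sum_ss^{5\eta-\alpha}Z_s^{1/q}<\infty.\tag{23}$$
This holds simultaneously for all rational $\delta\in(0,1)$.

For real $x$ and $x'\ge0$,
$$(|1+x|+x')^q\le1+qx-\tfrac12q(1-q)x^2+C|x|^3+Cx'.$$
We use this for $|\xi_t|\le1$, and $M_t^q\le1+M_t$ otherwise. For large $t$ we get
$$\omega_t\le-\tfrac12q(1-q)\xi_t^2+C\xi_t^2\min\{|\xi_t|,1\}+C\delta(\xi_t^2+v_t^2).$$
Fix $Y\ge1$ and a small $\delta$. Along the times with $|y_t|\le Y$, we have $\xi_t\to0$ and $\sigma_t\to1$. Hence, at large times with $v/4\le v_t\le v$,
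$$\omega_t\le v^2\big(-C^{-1}y_t^2+Cf(y_t)+C\delta\big),\qquad f(y)=(2|y|-Y)_+^2,\tag{24}$$
where $C$ does not depend on $Y$, $\delta$ or $v$.

*Step 3: contraction.* For some rational $\varrho<1$ and all large $t$, $|y_{t+1}|\le\varrho|y_t|+1+|w_{t+1}|$. Convexity of $f$ gives
$$\sum_{i=s}^{t-1}f(y_i)\le\frac{f(y_s)}{1-\varrho}+\sum_{i=s+1}^{t-1}f\Big(\frac{1+|w_i|}{1-\varrho}\Big).$$
The mean of the last summands tends to zero as $Y\to\infty$, and $f(y_s)=O(\log s)$. Also, $\mathbf 1\{|w_{i+1}|\ge1\}\le C(y_i^2+y_{i+1}^2)$ for large $i$.

For i.i.d. variables with an exponential moment, the centred sum over $[s,t)$ has modulus at most $\delta(t-s)+O(\log s)$, uniformly in $t>s$. This follows from the maximal inequality for the exponential martingale and the Borel–Cantelli lemma.

Choose $\delta$ small and $Y$ large. On any sufficiently late stretch where $v/4\le v_i\le v$, (24) now gives $\sum_{i=s}^{t-1}\omega_i\le v^2(-(t-s)/C+C\log s)$. Since $v$ is then small,
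$$\prod_{i=s}^{t-1}M_i\le Z_s^{1/q}\,s^\eta\exp(-v^2(t-s)/C).\tag{25}$$

*Step 4: learning stops.* Since $\lambda=0$, there are arbitrarily large $T$ with $I_{2T}\le T^\eta/4$. For such $T$, $I_t$ doubles only $O(\log T)$ times in $[T,2T]$. So there is $[t_0,t_1]\subset[T,2T]$ with $t_1-t_0\ge\sqrt T$ and $I_{t_1}\le2I_{t_0}$.

Let $\tau$ be the first time with $I_\tau>4I_{t_0}$, which is finite because $v_\infty=0$. On $[t_0,\tau)$ we have $I_t\le T^\eta$. Thus (22) and (25) apply there, with $v=v_{t_0}\ge T^{-\eta}$. Iterating (22) and summing over $t$ gives
$$\sum_{t_1\le t<\tau}|\tilde z_t|\log t\le T^C\exp(-T^{1/2-2\eta}/C)+C\sum_{s>T}s^{5\eta-\alpha}Z_s^{1/q}.$$
In the first term we used (23) to bound $Z_{t_0}$ polynomially. Both terms tend to zero as $T\to\infty$. By (21) and $y_t^2=O(\log t)$,
$$I_\tau-I_{t_1}\le\sum_{t_1\le t<\tau}\rho_t^2\to0.$$
This contradicts $I_\tau-I_{t_1}\ge2I_{t_0}\ge2I_0$. □

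**Proof of Theorem 1.** Propositions 3 and 5 give $\lambda=\mu(\alpha)$. Together with Propositions 6 and 7, this shows that $v_\infty=0$ exactly when $\alpha\le1$. Now use Propositions 1(iii) and 2. □

**Proof of Theorem 2.** The upper bound is Proposition 5, since $\mu(\bar\alpha)=\max\{\mu(\alpha),1/3\}$. If $\alpha<1$, Proposition 3 gives $v_\infty=0$, so $\hat b_\infty=b\ne0$. If the plant is unstable, then $h\ne0$ by Proposition 1(ii), so $\hat b_\infty\ne0$ by (9). In both cases, Propositions 3 and 4 give equality, and Proposition 2 gives self-tuning. □

**Proof of Theorem 3.** If $v_\infty>0$, both sides are zero, because $h\ne\gamma^\circ$ is a cluster point of the gains. Otherwise the tuning error is comparable to $|\gamma_t-\gamma^\circ|^2$, and (16) gives one inequality.

If that inequality were strict, we would have $\gamma_t-\gamma^\circ\preceq t^{-\nu}$ for some $\lambda/2<\nu\le1/2$, since $\lambda<1$. The identity
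$$S_t(h_t-\gamma^\circ)=S_0(h_0-\gamma^\circ)+\sum_{s<t}x_s(u_s-\gamma^{\circ\rm T}x_s)$$
would then give $z_t\preceq t^{-\min\{\nu,\alpha\}}$. By (15), $\hat b_t-b\preceq t^{-\nu'}$ at redesign times for some $\nu'>\lambda/2$. This contradicts (14). □

## 7. Conclusions

For exact cautious control of almost every first-order plant, a power-law dither produces self-tuning precisely when its amplitudes are not summable. It produces the polynomial rate (3) precisely when $\alpha<1$. For example, $\alpha=3/4$ gives the exponent $1/6$ with finite total dither energy. No guarantee for this controller that covers all ARX orders can therefore allow $\alpha>1$ or promise an exponent above $\mu(\alpha)$.

The following cases are not settled here:

- plants with several input coefficients, which include the simulation example of [3];
- open-loop stable plants of order $n\ge2$ with $\alpha\ge1$, for which we have not excluded $\hat b_\infty=0$;
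- redesign at every sample when $n\ge2$.

## Appendix A. The LQG cost

For $|\zeta|=1$, put $\xi=[\zeta,\dots,\zeta^n]^{\rm T}$, $\chi=1-c^{\rm T}\xi$ and $Q=1+r|\gamma^{\rm T}\xi|^2$. For stable $c$, the cost $J'=P_{11}\ge1$ is the mean of $Q/|\chi|^2$ over the unit circle.

*Proof of (F1).* On the stable set, $\chi$ and its derivative in $\zeta$ are uniformly bounded. Hence $J'\ge C^{-1}(1+r|\gamma|^2)$. Integrating over a short arc around a minimum of $|\chi|$ gives $J'\ge C^{-1}/\min|\chi|$.

Treating $\gamma$ and $c$ as independent variables, we get $|\nabla_cJ'|\le CJ'/\min|\chi|\le CJ'^2$ and $|\nabla_\gamma J'|\le CJ'$. So $1-j=1/(1+\beta J')$ has bounded gradient on the stable set and tends to zero at its boundary.

*Proof of (F2).* Differentiating the Lyapunov equation gives $\nabla_\gamma P_{11}=2r\Sigma\gamma$ and $\nabla_cP_{11}=2\Sigma p$. The rest follows from the standard completion of squares
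$$J'(\vartheta,\gamma)-J'(\vartheta,\gamma^\circ)=(r+b^2P^\circ_{11})\,(\gamma-\gamma^\circ)^{\rm T}\Sigma(a+b\gamma)(\gamma-\gamma^\circ),$$
where $P^\circ$ is the stabilizing Riccati solution.

*Proof of (F3).* The first claim follows from the form of $A_c$. For the second, put $\pi(\zeta)=p^{\rm T}\xi$. The identity $\zeta^{-1}\xi=A_c\xi+\chi\iota$ and the Lyapunov equation give, on the circle,
$$Q=2\,{\rm Re}(\bar\chi\pi)+P_{11}|\chi|^2.\tag{A.1}$$
So the polynomial $\Omega=\pi+P_{11}\chi$ satisfies $|\Omega|^2=|\pi|^2+P_{11}Q>|\pi|^2$ there. By Rouché's theorem, $\Omega$, like $\chi$, has no zero in the closed unit disc.

Suppose that an infinitesimal variation $\delta c$ produces $\delta p=0$. Differentiating (A.1) and dividing by $|\Omega|^2$ gives
$$2\,{\rm Re}(\delta\chi/\Omega)=-\delta P_{11}\,|\chi/\Omega|^2.$$
The function $\delta\chi/\Omega$ is analytic in the disc and vanishes at the origin. The left side therefore has mean zero, so $\delta P_{11}=0$. Then $\delta\chi/\Omega$ has zero real part, and $\delta c=0$.

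*Proof of (F4).* For $n=1$,
$$1-j(\gamma,c)=\frac{(1-c^2)_+}{(1-c^2)_++\beta(1+r\gamma^2)}.$$
Put $U(\gamma,c,s)=E\,j(\gamma,c+\sqrt s\,e)$, with $e$ standard Gaussian. The average cost is $U(\gamma,\hat a+\hat b\gamma,[1\ \gamma]V[1\ \gamma]^{\rm T})$.

Near a stable $c$, split $j$ by a smooth cutoff. The Gaussian average of the smooth part is smooth up to $s=0$, by the heat equation. The average of the other part tends to zero with all its derivatives as $s\to0$. So $U$ extends across $s=0$ as a $C^3$ function.

By (F1), all minimizers approach $\gamma^\circ$ as $(\hat\vartheta,V)\to(\vartheta,0)$. By (F2) and the implicit function theorem, the minimizer is then unique and $C^2$. Finally, differentiating $G=0$ in the parameter direction $(-\gamma^\circ,1)$ gives
$$\Gamma_b-\gamma^\circ\Gamma_a=-p\,/\,(\partial G/\partial\gamma).$$
Here $p=0$ would imply $\gamma^\circ=0$ and then $a=0$. □

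## Appendix B. Proof of Lemma 3

By rational approximation, we may take $\lambda$ and $\kappa$ deterministic. Fix $0<\eta<\lambda$ and put
$$F_t=(m_t^2+t^{2\kappa})^{1/2},\qquad B_t=t^{\kappa+1-2\lambda+3\eta}.$$
On the event in question, for large $t$, $|H_t|\le t^{\eta-\lambda}F_t$ and $|e_{t+1}|\le\log t$. In particular, $|H_te_{t+1}|\le F_t/2$.

The function $x\mapsto(x^2+t^{2\kappa})^{1/2}$ is 1-Lipschitz. Between $m_t$ and $m_t+H_te_{t+1}$, its second derivative is therefore at most $8t^{2\kappa}/F_t^3$. Hence
$$F_{t+1}\le F_t+\frac{m_t}{F_t}H_te_{t+1}+4t^{\kappa+2\eta-2\lambda}\log^2t+|R_t|+(t+1)^\kappa-t^\kappa.$$
Put $\tilde e_{s+1}=e_{s+1}\mathbf 1\{|e_{s+1}|\le\log s\}$. Summing, we find integers $A$ and $t_0$ such that, for all $t\ge t_0$, we have $t^{\eta-\lambda}\log t\le1$, $|H_t|\le t^{\eta-\lambda}F_t$, and
$$F_t\le Y_t:=AB_t+\sum_{s=t_0}^{t-1}\frac{m_s}{F_s}H_s\tilde e_{s+1}.$$

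Fix one of the countably many possible pairs $(A,t_0)$. Define $Y'$ by the same recursion as $Y$, but delete the martingale increment whenever $|H_s|>s^{\eta-\lambda}Y'_s$. Then $Y'$ is a nonnegative submartingale with $EY'_t=AB_t$. Doob's inequality and the Borel–Cantelli lemma along dyadic times give $Y'_t\preceq B_t$.

On the paths corresponding to $(A,t_0)$, induction shows that no increment is deleted. Thus $|m_t|\le Y'_t\preceq B_t$. Since $\eta$ is arbitrary, the lemma follows. □

## References

[1] B.D.O. Anderson, Adaptive systems, lack of persistency of excitation and bursting phenomena, Automatica 21 (1985) 247–258.

[2] A. Benveniste, M. Métivier, P. Priouret, Adaptive Algorithms and Stochastic Approximations, Springer, Berlin, 1990.

[3] M.C. Campi, M. Prandini, Randomized algorithms for the synthesis of cautious adaptive controllers, Systems Control Lett. 49 (2003) 21–36.

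[4] H.F. Chen, L. Guo, Identification and Stochastic Adaptive Control, Birkhäuser, 1991.

[5] H.F. Chen, P.R. Kumar, J.H. van Schuppen, On Kalman filtering for conditionally Gaussian systems with random matrices, Systems Control Lett. 13 (1989) 397–404.

[6] M.K.S. Faradonbeh, A. Tewari, G. Michailidis, Input perturbations for adaptive control and learning, arXiv:1811.04258, 2018.

[7] P. Hall, C.C. Heyde, Martingale Limit Theory and Its Application, Academic Press, New York, 1980.

[8] N.B. Keskin, A. Zeevi, On incomplete learning and certainty-equivalence control, Oper. Res. 66 (2018) 1136–1167.

[9] H. Kesten, Random difference equations and renewal theory for products of random matrices, Acta Math. 131 (1973) 207–248.

[10] P.R. Kumar, Convergence of adaptive control schemes using least-squares parameter estimates, IEEE Trans. Automat. Control 35 (1990) 416–424.

[11] T.L. Lai, H. Robbins, Iterated least squares in multiperiod control, Adv. Appl. Math. 3 (1982) 50–73.

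[12] W. Lin, P.R. Kumar, T.I. Seidman, Will the self-tuning approach work for general cost criteria?, Systems Control Lett. 6 (1985) 77–85.

[13] Z. Liu, Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR, arXiv:2609.37063, 2026.

[14] J.W. Polderman, On the necessity of identifying the true parameter in adaptive LQ control, Systems Control Lett. 8 (1986) 87–91.

[15] M. Simchowitz, D.J. Foster, Naive exploration is optimal for online LQR, in: Proceedings of the 37th International Conference on Machine Learning, 2020.

[16] J. Sternby, On consistency for the method of least squares using martingale theory, IEEE Trans. Automat. Control 22 (1977) 346–352.

[17] L. Vignola, M. Zeilinger, B.D. Lee, Polylogarithmic regret via certainty equivalence in degenerate LQR, arXiv:2611.21927, 2026.

[18] F. Wang, L. Janson, Exact asymptotics for linear quadratic adaptive control, arXiv:2011.01364, 2020.
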